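\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\cok}{cok}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Procedure}{Procedure}

\title{Realization theory of discrete-time linear switched systems
with minimum or average dwell time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Realization theory of discrete-time linear switched systems is extended from
arbitrary switching to a class of switching constraints which we call monotone.
This class contains minimum dwell time and average dwell time, and it is not
limited to regular languages. Under a monotone constraint, an input-output map
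is realizable exactly when it has a convolution representation and certain
alternating sums of ranks of its partially known Hankel-matrix are bounded.
The largest of these sums is the minimal dimension, and minimality is equivalent
to a condition which couples reachable and unobservable subspaces. For minimum
dwell time with $D\ge 2$ modes, $D^2+D$ sums suffice. In that case we also give
a minimization procedure, and we determine exactly when minimal realizations
are unique up to isomorphism. Examples show that the dimension formula can fail
if dwell times are bounded from above.
\end{abstract}

\section{Introduction}
The subject of this paper is the realization problem for discrete-time linear
switched systems (DTLSSs) whose switching signal is constrained. Petreczky, Bako
and van Schuppen \cite{PBS} solved the problem under the assumption that every
switching signal is admissible. We replace that assumption by a much weaker one.

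\textbf{Realization theory with constraints.}
Suppose that an input-output map is given only along the switching sequences
from a language $L$. We ask the following.
\begin{itemize}
\item Does some DTLSS reproduce this map, and how many states are needed?
\item How can a minimal DTLSS be recognized, and when is it unique?
\end{itemize}

\textbf{Motivation.}
Many plants must remain in a mode for some time before they switch again. A part
of the Hankel-matrix can then never be measured, so the results of \cite{PBS}
do not apply. Their obvious adaptations are false. Under a minimum dwell time,
a realization may be far from minimal although it is span-reachable and
observable by means of admissible sequences. The minimal dimension may also be
arbitrarily large although every fully known sub-matrix of the Hankel-matrix has
rank at most two. See Examples \ref{ex:main} and \ref{ex:rank}.

\textbf{Contribution of the paper.}
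We introduce \emph{monotone} constraints. They include arbitrary switching,
mode-dependent minimum dwell time, average dwell time, a bound on the number of
switches, and a finite horizon. For each monotone constraint we characterize
existence of a realization, determine the minimal dimension
(Theorem \ref{th:ex}), and characterize minimality (Theorem \ref{th:min}).
For minimum dwell time we obtain, in addition, a finite formula, a minimization
procedure, and a necessary and sufficient condition for uniqueness
(Theorem \ref{th:uniq}). The existence and minimality theorems of \cite{PBS}
correspond to dwell time one. For the larger class of \emph{weakly monotone}
constraints, we show that the minimal dimension is the least rank of a
completion of the Hankel-matrix, with no Hankel structure imposed on the
completion.

\textbf{Related work.}
Constraints given by regular languages were studied in continuous time in
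\cite{Pet}. That paper characterizes existence, but the realization it provides
is minimal only up to a factor depending on the language. In discrete time,
\cite{Bas} gives reachability and observability reductions which preserve the
behavior on admissible sequences. Reductions of this kind need not reach the
minimal dimension. The minimal realizations of \cite{Phi} have a separate
state-space at each node of an automaton, so they belong to a different system
class. We know of no earlier characterization of minimal DTLSSs under a minimum
or average dwell time.

Alternating sums of ranks occur in partial realization of linear systems
\cite{Tet} and in Woerdeman's formula for the minimal rank of a triangular
partial matrix \cite{Wo89}. The invariant used below is the \emph{triangular
minimal rank} of Cohen, Johnson, Rodman and Woerdeman \cite{CJRW}, applied to an
infinite matrix. It equals the minimal completion rank for banded patterns
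\cite{Wo93}, but not for general ones \cite{GW,Shi}. We prove the equality
directly for the patterns which arise here. Three further ideas are borrowed.
Defining state matrices by shifting basis columns is classical \cite{Fli}.
Building an ordered set by inserting one element at a time comes from the theory
of dismantlable lattices \cite{KR}. The use of Hilbert's basis theorem to pass
from finite to infinite data is familiar from polynomial systems \cite{SR}.

\textbf{Outline.}
We recall the unconstrained theory in \S\ref{s:free} and introduce the
constraints in \S\ref{s:con}. The results are stated in \S\ref{s:min} and
\S\ref{s:ex}. The tools are developed in \S\ref{s:fac} and applied in
\S\ref{s:proof}. Appendix \ref{app} contains a lemma of linear algebra and an
operation count.

\textbf{Notation.}
The set of modes is $Q=\{1,\ldots,D\}$, with $D\ge2$. We write $Q^*$ for the
words over $Q$, $Q^+$ for the non-empty words, $\epsilon$ for the empty word and
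$|w|$ for the length of $w$. A \emph{block} of a word is a maximal run of one
letter. If $w=q_1\cdots q_k$, then $A_w=A_{q_k}\cdots A_{q_1}$, and
$A_\epsilon=I$. For a linear map $\pi$, $\cok\pi$ is the codimension of its image.

\section{Realization theory for arbitrary switching}\label{s:free}
A DTLSS $\Sigma$ of dimension $n$ consists of an initial state $x_0\in\RR^n$
and the equations
\[
x_{t+1}=A_{q_t}x_t+B_{q_t}u_t,\qquad y_t=C_{q_t}x_t,
\]
where $q_t\in Q$, $u_t\in\RR^m$ and $y_t\in\RR^p$. Its input-output map sends
$(q_0,u_0)\cdots(q_t,u_t)$ to $y_t$. An \emph{isomorphism} from $\Sigma$ to
$\Sigma'$ is an invertible matrix $S$ with $Sx_0=x_0'$, $SA_q=A_q'S$,
$SB_q=B_q'$ and $C_q=C_q'S$ for all $q$.

Let $J=\{0\}\cup(Q\times\{1,\ldots,m\})$. Put $b_0=x_0$, and let $b_{(q,l)}$ be
the $l$th column of $B_q$. For $j\in J$, $w\in Q^*$ and $q\in Q$ set
\[
x(j,w)=A_wb_j,\qquad O(wq)=C_qA_w .
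\]
The system is \emph{span-reachable} if the vectors $x(j,w)$ span $\RR^n$. It is
\emph{observable} if the kernels of the matrices $O(v)$, $v\in Q^+$, have zero
intersection.

\begin{Theorem}[\cite{PBS}]\label{th:old}
Let all switching sequences be admissible. A map $f$ is realizable exactly when
it has a generalized convolution representation and its Hankel-matrix has finite
rank. This rank is the minimal dimension. The minimal realizations are the
span-reachable and observable ones, and any two of them are isomorphic.
\end{Theorem}
Convolution representations and Hankel-matrices are defined, for a general
constraint, in \S\ref{s:ex}.

\section{Linear switched systems with constrained switching}\label{s:con}
A \emph{constraint} is a language $L\subseteq Q^+$ which contains the non-empty
prefixes of its words and in which every mode occurs. From now on, $f$ denotes
an $\RR^p$-valued map defined on the sequences $(q_0,u_0)\cdots(q_t,u_t)$ with
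$q_0\cdots q_t\in L$. A DTLSS is a \emph{realization} of $f$ if its input-output
map extends $f$. It is \emph{minimal} if no realization of $f$ has smaller
dimension.

\begin{Definition}[Pasts and futures]
For $a=(j,w)\in J\times Q^*$, let $\bar a=w$ if $j=0$, and $\bar a=qw$ if
$j=(q,l)$. We call $a$ a \emph{past} if either $j=0$ and
$\bar a\in L\cup\{\epsilon\}$, or $j\ne0$ and $\bar a$ is a suffix of a word of
$L$. The set of pasts is $\PP$, and $\PP_q$ consists of the pasts $a$ for which
$\bar a$ ends in $q$. A \emph{future} is a word $v\in Q^+$. We write
$av=(j,wv)$ and
\[
P(v)=\{a\in\PP\mid av\in\PP\}.
\]
\end{Definition}
A past records a source, namely the initial state or a unit impulse, and the
modes applied after it. Each $(j,\epsilon)$ is a past. If $av$ is a past, then
so is $a$.

\begin{Definition}[Monotone constraints]
The constraint $L$ is \emph{weakly monotone} if there is a \emph{cost}
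$c:\PP\to\RR\cup\{-\infty\}$ such that the implication
\begin{equation}\label{eq:mon}
a\in P(v),\quad c(a')\le c(a)\quad\Longrightarrow\quad a'\in P(v)
\end{equation}
holds whenever $a$ and $a'$ lie in the same set $\PP_q$. It is \emph{monotone}
if $c$ can be chosen so that \eqref{eq:mon} also holds for all $a'\in\PP$
whenever $v$ begins with a letter $q$ such that $a\notin\PP_q$.
\end{Definition}
Thus monotonicity allows a past to be replaced by a cheaper one, provided that
no new switch is created at the junction with the future.

\begin{Example}[Minimum dwell time]\label{ex:dw}
Fix integers $\tau_q\ge1$, and call a block $q^k$ \emph{long} if $k\ge\tau_q$.
Let $L_\tau$ consist of the non-empty words in which all blocks, except possibly
the last one, are long. Put $c(a)=0$ if $a=(0,\epsilon)$ or $a=((q,l),q^k)$ with
$k\ge0$. Otherwise put $c(a)=\max(\tau_q-k,0)$, where $q^k$ is the last block of
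$\bar a$. Define
\begin{gather*}
F=\{a\in\PP\mid c(a)=0\},\qquad U_{q,\tau_q}=\PP_q\cup F,\\
U_{q,k}=\{a\in\PP_q\mid c(a)\le k\}\quad (0\le k<\tau_q).
\end{gather*}
Let $v$ be a future with first block $q^k$. If a block of $v$ other than the
first and the last fails to be long, then $P(v)=\emptyset$. Otherwise there are
two cases.
\begin{itemize}
\item If $k\ge\tau_q$ or $v=q^k$, then $P(v)=U_{q,\tau_q}$. We call such a
future \emph{free}.
\item If $k<\tau_q$ and $v\ne q^k$, then $P(v)=U_{q,k}$.
\end{itemize}
This description shows that $L_\tau$ is monotone. If all $\tau_q=1$, then
$L_\tau=Q^+$.
\end{Example}

\begin{Example}[Average dwell time, \cite{HM}]
Fix $\theta\in(0,\infty]$ and $N_0\ge0$. Let $\nu(z)$ be the number of switches
in the word $z$ minus $|z|/\theta$. Let $L$ consist of the non-empty words all
of whose non-empty factors $z$ satisfy $\nu(z)\le N_0$. Let $c(a)$ be the maximum
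of $\nu$ over the non-empty suffixes of $\bar a$, with $c(0,\epsilon)=-\infty$.
If $v\notin L$, then $P(v)=\emptyset$. If $v\in L$ begins with $q$, then
$a\in P(v)$ exactly when
\[
c(a)+\chi+\max\{\nu(z)\mid z\text{ is a non-empty prefix of }v\}\le N_0,
\]
where $\chi=0$ for $a\in\PP_q$ and $\chi=1$ otherwise. Hence $L$ is monotone.
The choice $\theta=\infty$ bounds the total number of switches. If $\theta>1$ is
irrational and $N_0\ge1$, then $L$ is not regular. Indeed, its largest long-run
switching frequency is $1/\theta$, whereas for a finite automaton that frequency
is a cycle mean and hence rational.
\end{Example}

A finite horizon is monotone, with $c(a)=|\bar a|$. A graph of allowed
transitions between modes gives a weakly monotone constraint, with $c=0$. So does
a maximum dwell time, with $c(a)$ equal to the length of the last block.

\begin{Definition}[Chains]
A \emph{rectangle} is a pair $(U,V)$ with $U\subseteq\PP$, $V\subseteq Q^+$ and
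$U\subseteq P(v)$ for all $v\in V$. A \emph{chain} is a sequence of rectangles
$(U_i,V_i)$, $i=1,\ldots,k$, with $U_1\subseteq\cdots\subseteq U_k$ and
$V_1\supseteq\cdots\supseteq V_k$. Put $V(U)=\{v\mid U\subseteq P(v)\}$. For
$L=L_\tau$, the $D^2+D$ \emph{standard chains} consist of the rectangles
$(U,V(U))$, with $U$ running through one of the sequences
\[
U_{q,0}\subseteq F\subseteq U_{q',\tau_{q'}}\quad(q,q'\in Q),\qquad
U_{q,0}\subseteq U_{q,1}\subseteq\cdots\subseteq U_{q,\tau_q}\quad(q\in Q).
\]
\end{Definition}

\section{Main results on minimality}\label{s:min}
Let $\Sigma$ have dimension $n$. For a set $U$ of pasts and a set $V$ of futures,
put
\[
R(U)=\Span\{x(a)\mid a\in U\},\qquad K(V)=\bigcap_{v\in V}\ker O(v).
\]

\begin{Definition}[Tightness]
The system $\Sigma$ is \emph{tight} along a chain $(U_i,V_i)_{i=1}^k$ if the
spaces $R_i=R(U_i)$ and $K_i=K(V_i)$ satisfy
\begin{equation}\label{eq:tight}
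K_1=0,\qquad K_{i+1}\subseteq R_i+K_i\quad(1\le i<k),\qquad R_k+K_k=\RR^n .
\end{equation}
\end{Definition}
For $k=1$ this means observability and span-reachability within one rectangle.
In general, each state which becomes unobservable when the set of futures shrinks
must already have been reached, modulo the states which were unobservable before.

\begin{Theorem}[Minimality]\label{th:min}
Let $L$ be monotone, and let $\Sigma$ be a realization of $f$ of dimension $n$.
\begin{enumerate}
\item $\Sigma$ is minimal if and only if it is tight along some chain.
\item If $L=L_\tau$, then $\Sigma$ is minimal if and only if it is tight along a
standard chain.
\item If $L=L_\tau$, then Procedure \ref{proc} below turns $\Sigma$ into a minimal
realization. The number of arithmetic operations is polynomial in $n$, $m$, $p$
and $\sum_q\tau_q$.
\end{enumerate}
\end{Theorem}

For $L=L_\tau$ we abbreviate
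\[
R_F=R(F),\quad K_F=K(V(F)),\quad R^q=R(U_{q,0}),\quad K^q=K(V(U_{q,\tau_q})).
\]

\begin{Theorem}[Uniqueness]\label{th:uniq}
Let $L=L_\tau$, and let $\Sigma$ be a minimal realization of $f$ of dimension $n$.
Every minimal realization of $f$ is isomorphic to $\Sigma$ if and only if
$R_F=\RR^n$, $K_F=0$, and each $q\in Q$ satisfies at least one of the conditions
\[
\text{\rm(a)}\ R^q=\RR^n,\qquad \text{\rm(b)}\ K^q=0,\qquad
\text{\rm(c)}\ \dim K^q=1\ \text{ and }\ R^q+K^q=\RR^n .
\]
\end{Theorem}
Both theorems are proved in \S\ref{s:proof}.

\begin{Remark}
Suppose that all $\tau_q=1$. Then $U_{q,1}=F=\PP$, and $V(U)=Q^+$ for every $U$.
Tightness along a standard chain becomes span-reachability and observability, and
every minimal realization satisfies (b). This recovers the last sentence of
Theorem \ref{th:old}.
\end{Remark}

\begin{Example}\label{ex:main}
Let $m=p=1$ and $\tau_q=\tau\ge2$ for all $q$. Let $f$ produce
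$y_t=u_{t-\tau-1}$ if the last $\tau+2$ modes form a word $Dq^\tau D$ with $q<D$,
and $y_t=0$ otherwise.

Take basis vectors $z_0$, $z_\tau$ and $z_{q,k}$, for $q<D$ and $0<k<\tau$. Write
$z_{q,0}=z_0$ and $z_{q,\tau}=z_\tau$. For $q<D$, let $A_qz_{q,k}=z_{q,k+1}$ if
$k<\tau$, and let $A_q$ vanish on the other basis vectors. Let $B_D=z_0$, let
$C_D$ be the coordinate of $z_\tau$, and let $x_0$ and all remaining matrices be
zero. This is a realization of dimension $2+(D-1)(\tau-1)$. Each basis vector is
the state of a past, and each coordinate equals $O(v)$ for some $v$ with
$P(v)\ne\emptyset$. So there is no unreachable or unobservable state to discard.

Now identify $z_{1,k},\ldots,z_{D-1,k}$ with one vector $z_k$. The resulting
system of dimension $\tau+1$ still realizes $f$, because an admissible word $DwD$
with $w\in\{1,\ldots,D-1\}^\tau$ has $w=q^\tau$. Put $a_k=((D,1),1^k)$ and
$v_k=1^{\tau-k}D$ for $0\le k\le\tau$. Along the chain
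\[
U_i=\{a_k\mid k\ge\tau+1-i\},\qquad V_i=\{v_k\mid k\le\tau+1-i\},
\qquad 1\le i\le\tau+1,
\]
the smaller system has $K_1=0$, $K_{i+1}=R_i$ and $R_{\tau+1}=\RR^{\tau+1}$.
It is therefore minimal.
\end{Example}

\section{Main results on existence of a realization}\label{s:ex}
\begin{Definition}[Markov-parameters and Hankel-matrix]
The map $f$ has a \emph{generalized convolution representation} (GCR) if there
are vectors $M(j,w)\in\RR^p$, indexed by the pasts with $w\ne\epsilon$, such that
on the domain of $f$
\[
f\big((q_0,u_0)\cdots(q_t,u_t)\big)=M(0,q_0\cdots q_t)
+\sum_{k=0}^{t-1}\sum_{l=1}^m M\big((q_k,l),q_{k+1}\cdots q_t\big)\,u_{k,l}.
\]
These vectors are the \emph{Markov-parameters} of $f$. The \emph{Hankel-matrix}
$H_f$ has block rows indexed by futures and columns indexed by pasts. Its entry
$H_f(v,a)$ is $M(av)$ if $a\in P(v)$, and it is unspecified otherwise. A
\emph{completion} assigns arbitrary values to the unspecified entries.
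\end{Definition}
The responses to the zero input and to unit impulses determine the
Markov-parameters. Solving the state equation shows that $\Sigma$ realizes $f$ if
and only if $f$ has a GCR and
\begin{equation}\label{eq:markov}
M(j,v)=O(v)b_j\quad\text{for all }(j,v)\in\PP\text{ with }v\ne\epsilon .
\end{equation}
In that case $H_f(v,a)=O(v)x(a)$ for all $a\in P(v)$.

\begin{Definition}[Chain rank]
For a rectangle $(U,V)$, let $H_f(V,U)$ be the corresponding fully specified
sub-matrix. With $U_0=\emptyset$, the \emph{value} of a chain is
\[
\sum_{i=1}^k\big(\rank H_f(V_i,U_i)-\rank H_f(V_i,U_{i-1})\big),
\]
or $\infty$ if one of these ranks is infinite. The \emph{chain rank} $\rho(f)$ is
the supremum of the values of all chains.
\end{Definition}

\begin{Theorem}[Existence]\label{th:ex}
\begin{enumerate}
\item Let $L$ be weakly monotone. Then $f$ has a realization of dimension $n$ if
and only if it has a GCR and $H_f$ has a completion of rank at most $n$.
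\item Let $L$ be monotone. Then $f$ has a realization if and only if it has a GCR
and $\rho(f)<\infty$. The minimal realizations have dimension $\rho(f)$.
\item If $L=L_\tau$ and $f$ has a GCR, then $\rho(f)$ is the largest value of a
standard chain.
\end{enumerate}
\end{Theorem}
If all $\tau_q=1$, each standard chain has value $\rank H_f$, which gives the rest
of Theorem \ref{th:old}.

\begin{Procedure}[Minimal realization for $L_\tau$]\label{proc}
Form the column spaces of $H_f(V(U),U)$ for $U=F$ and all $U=U_{q,k}$. Apply
Lemma \ref{l:fac} to the diagram of Lemma \ref{l:diag}(2), which gives a
factorization of $H_f$. Read off the system matrices as in Lemma \ref{l:shift}.
\end{Procedure}

\begin{Example}\label{ex:rank}
In Example \ref{ex:main} we have $\rho(f)=\tau+1$, yet every rectangle has rank at
most two. The non-zero entries of $H_f$ come from cutting the words $Dq^\tau D$.
A rectangle containing a cut strictly inside $q^\tau$ contains no other non-zero
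entry, since exchanging the two futures would create an inner block which is not
long. The remaining non-zero entries lie in the column $a_0$ or in the row
$v_\tau$.
\end{Example}

The next two examples show that the assumptions on $L$ cannot be omitted. In both,
$m=p=1$ and $M(0,\cdot)=0$.

\begin{Example}[Part 2 fails for a weakly monotone constraint]
Let $D=3$, and forbid two equal consecutive modes. Let $M((q,1),w)=2^s$, where $s$
counts the factors $12$ in $qw$. This is a version of the cyclic example in
\cite{GW}. Up to non-zero row and column factors, each non-zero entry of $H_f$ is
the weight of the transition at the cut: $2$ for $12$, and $1$ otherwise. The six
transitions form a cycle in the bipartite graph of last and first modes. No chain
contains both a cut $1|2$ and a cut $2|1$, since it would then contain a cut $1|1$
or $2|2$. So the transitions of a chain lie on a path, and its entries admit a
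factorization of rank one. Lemma \ref{l:low} below gives $\rho(f)=1$. However, a
scalar realization would give $2=(C_2B_1)(C_3B_2)(C_1B_3)
=(C_1B_2)(C_2B_3)(C_3B_1)=1$.
\end{Example}

\begin{Example}[Part 1 fails for dwell time exactly two]
Let $D=2$, and let $L$ consist of the non-empty factors of $11221122\cdots$. Let
$s(w)$ count the letters $1$ in $w$. Put $M((2,1),w2)=(-1)^{s(w)/2}$, and let all
other Markov-parameters vanish. Assign $(-1)^{\lceil s(w)/2\rceil}$ to the past
$((2,1),w)$, $(-1)^{\lfloor s(w)/2\rfloor}$ to the future $w2$, and zero to all
other pasts and futures. The products of these numbers form a completion of rank
one. A scalar realization would satisfy $C_2B_2=1$ and $C_2A_1^2B_2=-1$, which is
impossible over $\RR$.
\end{Example}

\section{Factorizations of partial Hankel-matrices}\label{s:fac}
In this section $f$ has a GCR. The set $G$ is either $Q^+$ or
$G_N=\{v\in Q^+\mid |v|\le N\}$ with $N\ge1$. An \emph{$n$-factorization on $G$}
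consists of vectors $r(a)\in\RR^n$, $a\in\PP$, and matrices
$o(v)\in\RR^{p\times n}$, $v\in G$, such that
\[
o(v)r(a)=H_f(v,a)\quad\text{for all }v\in G,\ a\in P(v).
\]
We begin with the lower bound, which is the easy half of the formula of
\cite{Wo89}.

\begin{Lemma}\label{l:low}
Suppose that $o(v)r(a)=H_f(v,a)$ on the rectangles of a chain, where
$r(a)\in\RR^n$. Put $R_i=\Span r(U_i)$ and $K_i=\bigcap_{v\in V_i}\ker o(v)$.
Then the value of the chain is at most $n$, with equality exactly when
\eqref{eq:tight} holds.
\end{Lemma}
\begin{proof}
Put $R_0=0$. For $h\le i$ we have
$\rank H_f(V_i,U_h)=\dim(R_h+K_i)-\dim K_i$. So the value is
$\sum_i\dim\big((R_i+K_i)/(R_{i-1}+K_i)\big)$. This counts every second step of the
sequence
\[
0\subseteq K_1\subseteq R_1+K_1\subseteq R_1+K_2\subseteq R_2+K_2
\subseteq\cdots\subseteq R_k+K_k\subseteq\RR^n .
\]
The value is thus at most $n$. It equals $n$ exactly when all the other steps are
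equalities, which is \eqref{eq:tight}.
\end{proof}

Next we show that under weak monotonicity a factorization yields a system of the
same dimension.

\begin{Lemma}\label{l:shift}
Let $L$ be weakly monotone, and suppose that there are finitely many distinct sets
$P(v)$, $v\in G$. If an $n$-factorization on $G$ exists, then some DTLSS of
dimension $n$ satisfies \eqref{eq:markov} for all $v\in G$.
\end{Lemma}
\begin{proof}
Fix $q$. The sets $P(qv)$, $v\in Q^+$, are totally ordered by inclusion. Otherwise
there are $a\in P(qv)\setminus P(qv')$ and $a'\in P(qv')\setminus P(qv)$. Then
$aq,a'q\in\PP_q$, and by symmetry we may assume $c(a'q)\le c(aq)$. Since
$aq\in P(v)$, \eqref{eq:mon} gives $a'q\in P(v)$, a contradiction.

List the sets $P(qv)$ with $v\ne\epsilon$ and $qv\in G$ as
$P_1\subset\cdots\subset P_s$. By extending bases successively, choose pasts
$a_1,\ldots,a_d\in P_s$ with the following property: the vectors $r(a_i)$ are
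independent, and each $\Span r(P_h)$ is spanned by vectors $r(a_i)$ with
$a_i\in P_h$. Choose any matrix $A_q$ such that
\[
A_q\,r(a_i)=r(a_iq),\qquad i=1,\ldots,d.
\]
Do this for each $q$, and set $C_q=o(q)$ and $b_j=r(j,\epsilon)$.

We prove by induction on $|v|$ that $O(v)r(a)=H_f(v,a)$ for $v\in G$ and
$a\in P(v)$. For $|v|=1$ this holds by the choice of $C_q$. Let $qv\in G$ with
$v\ne\epsilon$, and let $a\in P(qv)$. Write $r(a)=\sum_i\lambda_ir(a_i)$, using
only pasts $a_i\in P(qv)$. Then $a_iq\in P(v)$, so the induction hypothesis gives
\begin{align*}
O(qv)r(a)&=\sum_i\lambda_iO(v)r(a_iq)=\sum_i\lambda_iM(a_iqv)\\
&=\sum_i\lambda_io(qv)r(a_i)=o(qv)r(a)=H_f(qv,a).
\end{align*}
Taking $a=(j,\epsilon)$ proves the lemma.
\end{proof}

\begin{Lemma}\label{l:lim}
Let $L$ be weakly monotone. If an $n$-factorization on $G_N$ exists for every $N$,
then $f$ has a realization of dimension $n$.
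\end{Lemma}
\begin{proof}
Regard DTLSSs of dimension $n$ as points of a Euclidean space. Those which satisfy
\eqref{eq:markov} for all $v\in G_N$ form a real algebraic set $Z_N$. It is
non-empty by Lemma \ref{l:shift}. By Hilbert's basis theorem the sequence
$Z_1\supseteq Z_2\supseteq\cdots$ is eventually constant. Hence its intersection
contains a point, and that point realizes $f$.
\end{proof}

It remains to construct factorizations of the right size. We do so by representing
the column spaces of many rectangles compatibly within one space. The following
lemma, proved in Appendix \ref{app}, adds one rectangle at a time.

\begin{Lemma}\label{l:int}
Let $X_1\xrightarrow{\pi}X_2\xrightarrow{\pi'}X_3$ be linear maps, and let
$Y_1\subseteq Y_3$, all spaces being finite-dimensional. Let $\phi_1:Y_1\to X_1$
and $\phi_3:Y_3\to X_3$ be linear surjections with $\phi_3|_{Y_1}=\pi'\pi\phi_1$.
Let $d$ be an integer with
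\[
\dim Y_1+\cok\pi\le d\le\dim Y_3-\cok\pi' .
\]
Then there are a space $Y_2$ of dimension $d$, with
$Y_1\subseteq Y_2\subseteq Y_3$, and a linear surjection $\phi_2:Y_2\to X_2$ such
that $\phi_2|_{Y_1}=\pi\phi_1$ and $\phi_3|_{Y_2}=\pi'\phi_2$.
\end{Lemma}

\begin{Definition}[Diagrams]
A \emph{diagram} for $G$ is a finite directed graph whose nodes $\alpha$ carry
rectangles $(U_\alpha,V_\alpha)$, and which is built as follows. Start with one
arrow $\bot\to\top$, where $\bot$ carries $(\emptyset,G)$ and $\top$ carries
$(\PP,\emptyset)$. Then repeatedly choose distinct nodes $\alpha,\gamma$ with a
path from $\alpha$ to $\gamma$, and \emph{insert} a new node $\beta$ between them.
This adds arrows $\alpha\to\beta\to\gamma$, and requires
\[
U_\alpha\subseteq U_\beta\subseteq U_\gamma,\qquad V_\beta=V(U_\beta)\cap G .
\]
The diagram is \emph{complete} if the following two conditions hold.
\begin{enumerate}
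\item[(i)] Each $P(v)$, $v\in G$, equals $U_\beta$ for some $\beta\ne\top$.
\item[(ii)] Each past $a$ has a \emph{home}: a node $\alpha$ with $a\in U_\alpha$
from which every node $\beta$ with $a\in U_\beta$ can be reached.
\end{enumerate}
\end{Definition}
A diagram is acyclic, each node lies on a path from $\bot$ to $\top$, and the
rectangles along any path form a chain.

\begin{Lemma}\label{l:fac}
Consider a complete diagram for $G$ whose rectangles have finite rank. Let $n$ be
the largest value of a chain along a path from $\bot$ to $\top$. Then an
$n$-factorization on $G$ exists.
\end{Lemma}
\begin{proof}
Let $X_\alpha$ be the column space of $H_f(V_\alpha,U_\alpha)$, viewed as a space
of maps $V_\alpha\to\RR^p$. In particular $X_\bot=X_\top=0$. If $\beta$ can be
reached from $\alpha$, then restriction to $V_\beta$ is a linear map
$\pi_{\alpha\beta}:X_\alpha\to X_\beta$. These maps compose along paths, and
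\[
\cok\pi_{\alpha\beta}=\rank H_f(V_\beta,U_\beta)-\rank H_f(V_\beta,U_\alpha).
\]
Give each arrow $\alpha\to\beta$ this weight. Let $d_\alpha$ be the largest weight
of a path from $\bot$ to $\alpha$ in the finished diagram. Then $d_\bot=0$,
$d_\top=n$, and
\begin{equation}\label{eq:d}
d_\alpha+\cok\pi_{\alpha\beta}\le d_\beta\quad\text{for every arrow }\alpha\to\beta.
\end{equation}

We construct subspaces $Y_\alpha\subseteq\RR^n$ of dimension $d_\alpha$ and
surjections $\phi_\alpha:Y_\alpha\to X_\alpha$ such that, for every arrow
$\alpha\to\beta$,
\begin{equation}\label{eq:comp}
Y_\alpha\subseteq Y_\beta,\qquad
\phi_\beta|_{Y_\alpha}=\pi_{\alpha\beta}\phi_\alpha .
\end{equation}
Note that \eqref{eq:comp} passes from arrows to paths. Start with $Y_\bot=0$ and
$Y_\top=\RR^n$, and treat the other nodes in their order of insertion. When $\beta$
is inserted between $\alpha$ and $\gamma$, the pair $\alpha,\gamma$ already
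satisfies \eqref{eq:comp}. By \eqref{eq:d}, Lemma \ref{l:int} applies with
$d=d_\beta$. It supplies $Y_\beta$ and $\phi_\beta$ satisfying \eqref{eq:comp} on
both new arrows.

For a past $a$ with home $\alpha$, choose $r(a)\in Y_\alpha$ such that
$\phi_\alpha r(a)$ is column $a$ of $H_f(V_\alpha,U_\alpha)$. For $v\in G$, choose
$\beta\ne\top$ with $U_\beta=P(v)$. Then $v\in V_\beta$, and we let $o(v)$ be a
linear extension to $\RR^n$ of the map $y\mapsto(\phi_\beta y)(v)$ on $Y_\beta$.
If $a\in P(v)$, then $\beta$ can be reached from $\alpha$. Hence
\eqref{eq:comp} gives
$o(v)r(a)=(\pi_{\alpha\beta}\phi_\alpha r(a))(v)=H_f(v,a)$.
\end{proof}

\begin{Lemma}\label{l:diag}
\begin{enumerate}
\item If $L$ is monotone, then each $G_N$ has a complete diagram.
\item If $L=L_\tau$, then $Q^+$ has a complete diagram in which the inner nodes of
each path from $\bot$ to $\top$ form a subsequence of a standard chain.
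\end{enumerate}
\end{Lemma}
\begin{proof}
\textbf{Part 1.}
Call $W\subseteq\PP$ a \emph{lower set} if $a\in W$ and $c(a')\le c(a)$ imply
$a'\in W$. Lower sets are totally ordered by inclusion. Let $v$ begin with $q$.
Let $W\subseteq W'$ be the lower sets generated by $P(v)\setminus\PP_q$ and by
$P(v)$ respectively. Monotonicity gives
\begin{equation}\label{eq:pv}
P(v)=W\cup(W'\cap\PP_q).
\end{equation}
List the lower sets so obtained for $v\in G_N$, together with $\emptyset$ and
$\PP$, as $\emptyset=W_0\subset W_1\subset\cdots\subset W_s=\PP$. We use nodes
$(q,i,k)$, for $q\in Q$ and $0\le i\le k\le s$, with
\[
U_{(q,i,k)}=W_i\cup(W_k\cap\PP_q).
\]
For each $i$, the nodes $(q,i,i)$, $q\in Q$, are identified with one node $[i]$,
and $[0]=\bot$.

First insert $[i]$ between $[i-1]$ and $\top$, for $i=1,\ldots,s$. Then, in order
of increasing $k-i\ge1$, insert $(q,i,k)$ between $(q,i,k-1)$ and $(q,i+1,k)$.
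These two nodes are joined by an arrow if $k=i+1$, and by a path through
$(q,i+1,k-1)$ otherwise. In the finished diagram, increasing either index by one,
subject to $i\le k\le s$, follows an arrow.

Condition (i) holds by \eqref{eq:pv}. For (ii), let $t$ be least with $a\in W_t$.
If $a=(0,\epsilon)$, the nodes other than $\top$ which contain $a$ are the
$(q',i,k)$ with $i\ge t$. So $[t]$ is a home. If $a\in\PP_q$, then $a$ lies in
those nodes and in the nodes $(q,i,k)$ with $k\ge t$. All of them can be reached
from $(q,0,t)$, the former through $[t]$. So $(q,0,t)$ is a home.

\textbf{Part 2.}
We name nodes by their sets of pasts, keeping differently named nodes distinct.
Insert $F$ between $\bot$ and $\top$. For each $q$, insert $U_{q,0}$ between $\bot$
and $F$, and $U_{q,\tau_q}$ between $F$ and $\top$. Then insert $U_{q,k}$ between
$U_{q,k-1}$ and $U_{q,\tau_q}$, for $k=1,\ldots,\tau_q-1$. Condition (i) follows
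from Example \ref{ex:dw}. The node $F$ is a home of $(0,\epsilon)$, and
$U_{q,c(a)}$ is a home of $a\in\PP_q$. The inner nodes of a path through $F$ lie in
a standard chain of the first kind. Those of any other path lie in one of the
second kind.
\end{proof}

\section{Proof of the main results}\label{s:proof}
\begin{proof}[Proof of Theorem \ref{th:ex}]
\textbf{Necessity.}
Let $\Sigma$ be a realization of dimension $n$. Then $f$ has a GCR, and the
products $O(v)x(a)$ form a completion of $H_f$ of rank at most $n$.
Lemma \ref{l:low} gives
\begin{equation}\label{eq:low}
\rho(f)\le\dim\Sigma .
\end{equation}

\textbf{Sufficiency in Part 1.}
A completion of rank at most $n$ gives an $n$-factorization on every $G_N$. Now
apply Lemma \ref{l:lim}.

\textbf{Sufficiency in Part 2.}
Let $n=\rho(f)<\infty$. Then all rectangles have finite rank. Lemmas \ref{l:fac}
and \ref{l:diag}(1) give a factorization of size at most $n$ on each $G_N$, and we
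pad it with zeros to size $n$. Lemma \ref{l:lim} yields a realization of dimension
$n$. It is minimal by \eqref{eq:low}.

\textbf{Part 3.}
Let $\sigma$ be the largest value of a standard chain, so $\sigma\le\rho(f)$. We
may assume that $\sigma<\infty$. Passing to a subsequence of a chain does not
increase its value, because $\cok(\pi'\pi)\le\cok\pi+\cok\pi'$. Hence Lemmas
\ref{l:fac} and \ref{l:diag}(2) give an $n$-factorization on $Q^+$ with
$n\le\sigma$. By Example \ref{ex:dw} there are finitely many sets $P(v)$, so
Lemma \ref{l:shift} gives a realization of dimension $n$. Now \eqref{eq:low} shows
that $\rho(f)\le n\le\sigma$. This also proves that Procedure \ref{proc} returns a
minimal realization.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:min}]
By Theorem \ref{th:ex}(2), $\Sigma$ is minimal exactly when $n=\rho(f)$. The values
of chains are integers bounded by $n$, so this means that some chain has value $n$.
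By Lemma \ref{l:low}, a chain has value $n$ exactly when $\Sigma$ is tight along
it. For $L=L_\tau$, Theorem \ref{th:ex}(3) allows us to take a standard chain.
Correctness of Procedure \ref{proc} was shown above, and its operations are counted
in Appendix \ref{app}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:uniq}]
By Example \ref{ex:dw}, $V(F)$ is the set of free futures. The set
$V^q=V(U_{q,\tau_q})$ equals $V(F)$ if $\tau_q=1$. If $\tau_q\ge2$, it consists of
the free futures which begin with $q$. In both cases $q\in V^q$ and
$qV^q\subseteq V^q$. Also $U_{q,0}$ contains the pasts $((q,l),\epsilon)$ and is
closed under appending $q$. Finally, for $i\ge\tau_q$ we have
$Fq^i\subseteq U_{q,0}$ and $q^iV(F)\subseteq V^q$. Consequently $R^q$ and $K^q$
are $A_q$-invariant, and
\begin{equation}\label{eq:facts}
\operatorname{Im}B_q\subseteq R^q,\quad C_qK^q=0,\quad
A_q^iR_F\subseteq R^q,\quad A_q^iK^q\subseteq K_F\quad(i\ge\tau_q).
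\end{equation}

\textbf{Sufficiency.}
Let $\Sigma'$ be another minimal realization. Since $R_F=\RR^n$ and $K_F=0$, the
matrix $H_f(V(F),F)$ has rank $n$. Both systems factor it through $\RR^n$, and two
full rank factorizations differ by a change of basis. We may thus assume that
$x'(a)=x(a)$ for $a\in F$ and $O'(v)=O(v)$ for free $v$. Then $x_0$, $B_q$, $C_q$,
$K_F$ and $K^q$ are the same for both systems.

For $a\in U_{q,0}$, both $a$ and $aq$ lie in $F$. So $A_q'=A_q$ on $R^q$. For
$v\in V^q$, both $v$ and $qv$ are free. So the image of $A_q'-A_q$ lies in $K^q$.
Either (a) or (b) therefore gives $A_q'=A_q$. In case (c), the line $K^q$ is
invariant under $A_q$ and $A_q'$, and both are nilpotent on it by \eqref{eq:facts}.
So both vanish on $K^q$, and again $A_q'=A_q$.

\textbf{Necessity.}
Assume that every realization of dimension $n$ is isomorphic to $\Sigma$. By
Theorem \ref{th:old}, $\Sigma$ is span-reachable and observable in the sense of
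\S\ref{s:free}, since otherwise it could be reduced.

\emph{Step 1: $K_F=0$.}
The words of $L_\tau$ are the free futures. So adding $z\in K_F$ to $x_0$ gives a
realization. An isomorphism $S$ onto it satisfies $O(v)S=O(v)$ for all $v\in Q^+$.
Observability gives $S=I$, and hence $z=0$.

\emph{Step 2: for each $q$, a matrix which commutes with $A_q$ and fixes $R_F$
pointwise is the identity.}
Since $P(q)=U_{q,\tau_q}$, adding to $C_q$ a matrix which vanishes on
$R(U_{q,\tau_q})$ gives a realization. An isomorphism onto it fixes every $x(j,w)$,
so it is the identity by span-reachability. Hence the added matrix is zero, which
shows that $R(U_{q,\tau_q})=\RR^n$. Each past in $U_{q,\tau_q}$ has the form $aq^i$
with $a\in F$ and $i\ge0$. Thus $\sum_{i\ge0}A_q^iR_F=\RR^n$, and the claim follows.

\emph{Step 3: $R_F=\RR^n$.}
Let $T$ be any invertible matrix which fixes $R_F$ pointwise. Replace
$(A_1,B_1,C_1)$ by $(TA_1T^{-1},TB_1,C_1T^{-1})$. By induction on the length of a
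past $a$, its new state is $Tx(a)$ if $a\in\PP_1$, and $x(a)$ otherwise. Indeed, a
new block can start only after a past in $F$, where the two expressions agree. For
the same reason the outputs $C_qx(a)$, $a\in P(q)$, are unchanged. So the new system
realizes $f$.

An isomorphism onto it fixes $R_F$ pointwise and commutes with $A_2$. By Step 2 it
is the identity. Hence $T$ commutes with $A_1$, and Step 2 gives $T=I$. As $T$ was
arbitrary, $R_F=\RR^n$.

\emph{Step 4: one of (a), (b), (c) holds.}
Fix $q$. Suppose that a matrix $A$ satisfies
\begin{equation}\label{eq:pow}
A^i=A_q^i\ \ (i\ge\tau_q),\qquad C_qA^i=C_qA_q^i,\quad A^iB_q=A_q^iB_q\ \ (i\ge0).
\end{equation}
Splitting words into blocks shows that replacing $A_q$ by $A$ changes neither the
products in \eqref{eq:markov} nor the states $x(a)$, $a\in F$. An isomorphism onto
the new realization fixes $R_F=\RR^n$ pointwise. Thus \eqref{eq:pow} implies
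$A=A_q$.

Assume that (a), (b) and (c) all fail. Then $K^q\ne K_F$, so $\tau_q\ge2$. There are
a non-zero $z\in K^q$ and a non-zero row vector $\xi$ with $\xi R^q=0$ and
$\xi z=0$. If $\dim K^q\ge2$, choose $\xi$ first and then $z\in K^q\cap\ker\xi$.
If $\dim K^q=1$, choose $\xi$ vanishing on $R^q+K^q$. Put $E=z\xi$, so that $E\ne0$
and $E^2=0$. By \eqref{eq:facts} and Steps 1 and 3,
\[
EA_q^i=A_q^iE=0\ \ (i\ge\tau_q),\qquad C_qA_q^iE=0,\quad EA_q^iB_q=0\ \ (i\ge0).
\]
Since $(I+E)^{-1}=I-E$, the matrix $(I+E)A_q(I-E)$ satisfies \eqref{eq:pow}.
Therefore $A_qE=EA_q$, and $z$ is an eigenvector of $A_q$. Its eigenvalue is zero
because $A_q^{\tau_q}z=0$. Hence $A_qE=EA_q=0$, and $(A_q+E)^i=A_q^i$ for all
$i\ge2$. So $A_q+E$ also satisfies \eqref{eq:pow}, which contradicts $E\ne0$.
\end{proof}

\section{Conclusions}
Under monotone constraints, the chain rank takes over the role of the rank of the
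Hankel-matrix, and tightness takes over that of span-reachability and
observability. For minimum dwell time this leads to a finite formula, a
minimization procedure and an exact criterion for uniqueness. For general monotone
constraints we have not characterized uniqueness, and the limit argument of
Lemma \ref{l:lim} gives no bound on the amount of data required.

\appendix
\section{Technical proofs}\label{app}
\begin{proof}[Proof of Lemma \ref{l:int}]
Choose any space $Y$ of dimension $d$ with $Y_1\subseteq Y\subseteq Y_3$. Since
$d-\dim Y_1\ge\cok\pi$, the map $\pi\phi_1$ extends to a surjection
$\phi:Y\to X_2$. Since $\dim Y_3-d\ge\cok\pi'$, the map $\pi'\phi$ extends to a
surjection $\psi:Y_3\to X_3$. The maps $\psi$ and $\phi_3$ agree on $Y_1$.

Let $Z$ be a complement of $\psi(Y_1)$ in $X_3$. For $\eta\in\{\psi,\phi_3\}$,
choose a subspace $E_\eta\subseteq Y_3$ which $\eta$ maps isomorphically onto $Z$.
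Then $Y_1\cap E_\eta=0$ and $\eta(Y_1\oplus E_\eta)=X_3$. Therefore
$Y_3=Y_1\oplus E_\eta\oplus N_\eta$ for some $N_\eta\subseteq\ker\eta$. Define an
automorphism $T$ of $Y_3$ as the identity on $Y_1$, as
$(\phi_3|_{E_{\phi_3}})^{-1}\psi$ on $E_\psi$, and as any isomorphism onto
$N_{\phi_3}$ on $N_\psi$. Then $\phi_3T=\psi$.

Put $Y_2=TY$ and $\phi_2=\phi T^{-1}$. Then $Y_2\supseteq Y_1$, and
$\phi_2=\pi\phi_1$ on $Y_1$. For $y\in Y$ we have
$\phi_3Ty=\psi y=\pi'\phi y=\pi'\phi_2Ty$, as required.
\end{proof}

\begin{proof}[Operation count for Procedure \ref{proc}]
Let a realization $\Sigma$ of dimension $n$ be given. Group the pasts by last mode
and cost, with $(0,\epsilon)$ in a group of its own. Group the futures with
$P(v)\ne\emptyset$ by the pair $(q,k)$ for which Example \ref{ex:dw} gives
$P(v)=U_{q,k}$. There are at most $1+\sum_q\tau_q$ groups of each kind. Whether $aq$
is a past, and which group it belongs to, depends only on $q$ and the group of $a$.
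The analogous statement holds for $qv$.

Search the pasts breadth first, starting from the $(j,\epsilon)$. Retain and extend
a past only if its state is independent of those already retained in its group. At
most $n$ pasts per group are retained. By induction on length, their states span
those of the whole group. Treat the futures and the rows of $O(v)$ in the same way.

Both sides of each rectangle in a standard chain are unions of groups. So the
retained rows and columns represent all the spaces $X_\alpha$ and maps
$\pi_{\alpha\beta}$ of Lemma \ref{l:fac}. The integers $d_\alpha\le n$ come from a
longest path computation in an acyclic graph. Each insertion is a problem of linear
algebra in dimension at most $n$.

The pasts of one group have a common home, so $r(a)$ can be chosen to depend
linearly on $x(a)$ within each group. The pasts $a_i$ of Lemma \ref{l:shift} can
then be chosen among the retained ones. Besides $r$ on the retained pasts, that
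lemma needs only $r(a_iq)$, $r(j,\epsilon)$ and $o(q)$. All these steps take a
number of operations polynomial in $n$, $m$, $p$ and $\sum_q\tau_q$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bas} M.~Ba\c{s}tu\u{g}, M.~Petreczky, R.~Wisniewski and J.~Leth.
Reachability and observability reduction for linear switched systems with
constrained switching. \emph{Automatica} 74, 2016.
\bibitem{CJRW} N.~Cohen, C.~R.~Johnson, L.~Rodman and H.~J.~Woerdeman.
Ranks of completions of partial matrices.
\emph{Operator Theory: Advances and Applications} 40:165--185, 1989.
\bibitem{Fli} M.~Fliess. Matrices de Hankel. \emph{J. Math. Pures Appl.} 53, 1974.
\bibitem{GW} B.~Grossmann and H.~J.~Woerdeman. Fractional minimal rank.
arXiv:1710.07343.
\bibitem{HM} J.~P.~Hespanha and A.~S.~Morse. Stability of switched systems with
average dwell-time. \emph{Proc. IEEE Conference on Decision and Control}, 1999.
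\bibitem{KR} D.~Kelly and I.~Rival. Crowns, fences, and dismantlable lattices.
\emph{Canad. J. Math.} 26, 1974.
\bibitem{Pet} M.~Petreczky. Realization theory for linear and bilinear switched
systems: a formal power series approach. Part I.
\emph{ESAIM Control Optim. Calc. Var.} 17, 2011.
\bibitem{PBS} M.~Petreczky, L.~Bako and J.~H.~van Schuppen. Realization theory of
discrete-time linear switched systems. \emph{Automatica} 49, 2013. arXiv:1103.1343.
\bibitem{Phi} M.~Philippe, R.~Essick, G.~Dullerud and R.~Jungers. Extremal storage
functions and minimal realizations of discrete-time linear switching systems.
arXiv:1609.05779.
\bibitem{Shi} Y.~Shitov. Triangular ranks do not bound minimum ranks in matrix
completion. \emph{Tunisian J. Math.} 6(3):543--548, 2024.
\bibitem{SR} E.~D.~Sontag and Y.~Rouchaleau. On discrete-time polynomial systems.
\emph{Nonlinear Analysis} 1, 1976.
\bibitem{Tet} A.~J.~Tether. Construction of minimal linear state-variable models
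from finite input-output data. \emph{IEEE Trans. Automat. Control} 15, 1970.
\bibitem{Wo89} H.~J.~Woerdeman. Minimal rank completions for block matrices.
\emph{Linear Algebra Appl.} 121, 1989.
\bibitem{Wo93} H.~J.~Woerdeman. Minimal rank completions of partial banded
matrices. \emph{Linear and Multilinear Algebra} 36, 1993.
\end{thebibliography}
\end{document}
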